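\documentclass[reqno,10pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{op}{Open problem}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{rem}[lem]{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title[A selection principle at infinity]{A selection principle at infinity for the viscosity Tseng algorithm on variational inequality problems without solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a solvable monotone variational inequality, the viscosity Tseng algorithm converges to the solution $q=P_{VI(C,A)}\circ f(q)$ selected by its contraction $f$. We ask what $f$ selects when there is no solution. Under regularity conditions at infinity, the rescaled iterates converge strongly, in the presence of errors, to the solution of $q=Q(\omega Fq)$. Here $Q$ is a limit of rescaled resolvents, $F$ is the recession map of $f$, and $\omega$ is an explicit weight. On strongly inconsistent problems the averaged residuals also converge, but their limit need not be the minimal displacement vector. We determine all possible limits and the sharp loss of minimality. For slowly vanishing coefficients we treat arbitrary contractions and characterize the cluster sets of the rescaled iterates in finite dimension. The results also hold for Moudafi's method for nonexpansive mappings.
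\end{abstract}

\maketitle

\section{Introduction}
Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is $L$-Lipschitz continuous and monotone on $C$. We write $VI(C,A)$ for the set of all $x\in C$ with
\begin{equation}\label{vi}
\langle Ax,y-x\rangle\geq0,\qquad\forall y\in C.
\end{equation}

Korpelevich \cite{ko} solved \eqref{vi} with two projections per step, and Tseng \cite{ts} replaced the second one by an explicit correction. For a nonexpansive mapping $T$ and a contraction $f$, Moudafi \cite{mo} introduced the viscosity method
\begin{equation}\label{mou}
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.
\end{equation}
Thong and Hieu \cite{th} combined these two ideas. Ghadampour, O'Regan, Soori and Agarwal \cite{gosa} then studied the following version, with $0<\lambda L<1$ and errors $e_n$:
\begin{equation}\label{algo}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
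z_n=y_n-\lambda(Ay_n-Ax_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nz_n+e_n.
\end{cases}
\end{equation}
If $VI(C,A)\neq\emptyset$, their theorem identifies the limit by the selection rule
\begin{equation}\label{sel}
q=P_{VI(C,A)}\circ f(q).
\end{equation}
They also use \eqref{algo} as a test for solvability. In \cite[Example 4.4]{gosa} they run it on a problem without solutions, with $f$ constant, and find that $x_n>n/4$. This suggests a question: \emph{what does the contraction select when there is no solution to select?}

To describe what is known, put
\[
M=\lambda(A+N_C),\qquad D=\overline{\ran M},\qquad v=P_D0,
\]
where $N_C$ is the normal cone operator. Then $d\in\ran M$ if and only if $VI(C,A-d/\lambda)\neq\emptyset$. Thus $D$ is the closure of the set of corrections that restore solvability, and the \emph{minimal displacement vector} $v$ is its smallest element. An unsolvable problem is \emph{strongly inconsistent} if $v\neq0$, and \emph{weakly inconsistent} if $v=0$. For a nonexpansive mapping one takes $M=I-T$.

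Pazy \cite{pa} proved that $T^nx/n\to-v$. The same vector governs averaged mappings \cite{bbr}, resolvents \cite{re} and the forward-backward method \cite{mou}. The closest result to ours is due to Park and Ryu \cite{pr}. They recover $v$, with rates, from the normalized iterates and the residuals of \eqref{mou} when $f$ is constant. If $v=0$, these results give neither the order of growth nor the direction of escape. For $T^nx$ the direction was studied in \cite{bdom}, and Ryu \cite{ry} showed that it need not exist. Ji, Dud\'ik, Schapire and Telgarsky \cite{ji} related the direction of gradient descent to that of the regularization path. We know of no earlier description of the effect of a nonconstant contraction.

In this paper we show that \eqref{sel} has a counterpart at infinity which covers both kinds of inconsistency (Theorem \ref{main}). When $v\neq0$ it reads
\begin{equation}\label{selinf}
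u=(I-P_D)(\theta Fu),\qquad w=P_D(\theta Fu).
\end{equation}
Here $u$ is the limit of the rescaled iterates, $w$ is the limit of the averaged residuals, and $Fx=\lim_{t\to\infty}f(tx)/t$. The number $\theta\in[0,1]$ depends only on $\{\alpha_n\}$. It equals $1/2$ and $1$ for the choices $1/n$ and $1/\sqrt n$ used in \cite{gosa}. In general $w\neq v$. If $f$ has constant $\rho$, the possible $w$ are exactly the projections onto $D$ of the points of a ``solid ellipse'' with focus $0$, directrix $D$ and eccentricity $\theta\rho$. The sharp bound for $\|w\|/\|v\|$ is $(1-\theta^2\rho^2)^{-1/2}$ (Theorem \ref{strong}). For $\theta=1$ we also treat contractions for which $F$ does not exist (Theorem \ref{slow}). Finally, our one additional condition on $\{\alpha_n\}$ is shown to be necessary among nonincreasing sequences (Proposition \ref{nec}).

\section{Preliminaries}
Let $f:H\to H$ be a $\rho$-contraction, that is, $\rho$-Lipschitz with $\rho\in[0,1)$. Let $x_1\in H$ and let $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ be given by \eqref{algo}, where $\alpha_n>0$, $\beta_n\geq0$ and $\alpha_n+\beta_n\leq1$. We always assume:
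\begin{enumerate}
\item[(a)] $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $(1-\alpha_n-\beta_n)/\alpha_n\to0$;
\item[(b)] $\|e_n\|\leq K_0\alpha_n+\varepsilon_n$ for a constant $K_0$ and a summable sequence $\varepsilon_n\geq0$.
\end{enumerate}
Either of the two error conditions of \cite[Theorem 3.1]{gosa} implies (b). Time will be measured by the sequence
\[
\tau_1=0,\qquad\tau_{n+1}=(1-\alpha_n)\tau_n+1.
\]

\begin{lem}[Xu \cite{xu}]\label{xu}
Let $a_n\geq0$ and $a_{n+1}\leq(1-h_n)a_n+h_n\sigma_n$, where $h_n\in[0,1]$, $\sum h_n=\infty$ and $\sigma_n\to0$. Then $a_n\to0$.
\end{lem}

\begin{lem}\label{avg}
We have $\tau_n\to\infty$ and $\tau_{n+1}/\tau_n\to1$. If $Y_{n+1}=(1-\alpha_n)Y_n+g_n$ in $H$ and $g_n\to g$, then $Y_n/\tau_n\to g$.
\end{lem}
\begin{proof}
Since $\alpha_n\to0$, we have $\liminf\tau_{n+1}\geq1+\liminf\tau_n$. Hence $\tau_n\to\infty$, and so $\tau_{n+1}/\tau_n\to1$. Now apply Lemma \ref{xu} for $n\geq2$ with $a_n=\|Y_n/\tau_n-g\|$, $h_n=1/\tau_{n+1}\geq1/n$ and $\sigma_n=\|g_n-g\|$.
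\end{proof}

Our additional condition on the coefficients is
\begin{enumerate}
\item[(c)] $\alpha_n\tau_n\to\theta$.
\end{enumerate}
It gives $\tau_{n+1}-\tau_n\to1-\theta$, so $\theta\in[0,1]$. If $n\alpha_n\to c<\infty$, then (c) holds with $\theta=c/(1+c)$. If $1/\alpha_{n+1}-1/\alpha_n\to0$, then it holds with $\theta=1$. To see this, take $Y_n=n$ and $Y_n=1/\alpha_n$ in Lemma \ref{avg}.

The operator $M$ is maximal monotone \cite{ro}, its zeros form $VI(C,A)$, and $D$ is convex \cite[Chapter 21]{bc}. For $t>0$ put
\[
J_t=(I+tM)^{-1},\qquad R(t)=\|J_t0\|,\qquad J=J_1,\qquad B=I-J.
\]
Each $J_t$ is firmly nonexpansive, $B$ is monotone, and
\begin{equation}\label{lift}
w\in Mp\quad\Longrightarrow\quad B(p+w)=w.
\end{equation}
Note that $J_t0$ is the Tikhonov regularized solution of \eqref{vi}. The next lemma is classical; see \cite[Chapter 23]{bc}, and \cite{re,acm} for (iii).

\begin{lem}\label{res}
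Let $VI(C,A)=\emptyset$. Then
\begin{enumerate}
\item[(i)] $\|J_sx-J_tx\|\leq|1-s/t|\,\|x-J_tx\|$ for all $s,t>0$ and $x\in H$;
\item[(ii)] $R$ is positive and nondecreasing, $R(t)/t$ is nonincreasing, and $R(t)\to\infty$ as $t\to\infty$;
\item[(iii)] $J_t(tx)/t\to x-P_Dx$ as $t\to\infty$, for every $x\in H$.
\end{enumerate}
\end{lem}
\begin{proof}
We recall the proof of (iii). If $d\in Mp$, then $\|J_t(tx)-p\|\leq\|tx-p-td\|$. So the points $d_t=x-J_t(tx)/t$ of $D$ satisfy $\limsup\|x-d_t\|\leq\dist(x,D)$. As $D$ is closed and convex, $d_t\to P_Dx$.
\end{proof}

Suppose that $VI(C,A)=\emptyset$. We define the \emph{resolvent at infinity} $Q$ and the \emph{recession map} $F$ by
\[
Qx=\lim_{t\to\infty}\frac{J_t(R(t)x)}{R(t)},\qquad Fx=\lim_{t\to\infty}\frac{f(tx)}{t},
\]
whenever the strong limit exists for every $x\in H$. Then $Q$ is firmly nonexpansive with $\|Q0\|=1$, and $F$ is a positively homogeneous $\rho$-contraction with $F0=0$. For instance, $F$ exists if $f$ is a linear map plus a bounded map.

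\begin{lem}\label{index}
If $Q$ exists, there is $\gamma\in[0,1]$ such that $R(st)/R(t)\to s^\gamma$ as $t\to\infty$, locally uniformly in $s>0$.
\end{lem}
\begin{proof}
By Minty's theorem, $Q=(I+N)^{-1}$ with $N$ maximal monotone. Fix $s>0$, and put $u=(I+sN)^{-1}0$ and $g=u-u/s$, so that $Qg=u$. Let $p=J_t(R(t)g)$ and $d=(R(t)g-p)/t\in Mp$. Then $p/R(t)\to u$ and $(p+std)/R(t)\to0$. Since $p=J_{st}(p+std)$, we get $J_{st}0/R(t)\to u$. Thus $\lim R(st)/R(t)$ exists. As a function of $s$ it is multiplicative, and by Lemma \ref{res}(ii) it is nondecreasing and lies between $1$ and $s$. Hence it equals $s^\gamma$ with $\gamma\in[0,1]$. Pointwise convergence of monotone functions to a continuous function is locally uniform.
\end{proof}

We call $\gamma$ the \emph{index} of the problem.

\begin{lem}\label{exist}
Let $VI(C,A)=\emptyset$.
\begin{enumerate}
\item[(i)] If $v\neq0$, then $R(t)/t\to\|v\|$, $Qx=(I-P_D)(\|v\|x)/\|v\|$ and $\gamma=1$.
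\item[(ii)] If $H=\mathbb R^d$ and $C$, $A$ are semialgebraic, then $Q$ exists and $R(t)\sim kt^\gamma$ with $k>0$ and $\gamma\in(0,1]$ rational. Also, $F$ exists if $f$ is semialgebraic.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from Lemma \ref{res}(iii), since $J_t$ is nonexpansive. In (ii), the function $R$ and the curves defining $Qx$ and $Fx$ are semialgebraic by the Tarski--Seidenberg theorem, and the curves are bounded for $t\geq1$. A semialgebraic function of $t$ is either eventually zero or asymptotic to a nonzero multiple of a rational power of $t$ \cite{bcr}. The claims follow, since $R(t)\to\infty$.
\end{proof}

A similar use of tameness of resolvent curves is familiar from stochastic games \cite{bgv}.

Tseng's step need not be nonexpansive, and the next lemma is our substitute for that property. It starts from the relative error inequality of Solodov and Svaiter \cite{ss}. Put $\sigma=\lambda L$ and $K=\sigma^2/(1-\sigma^2)$.

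\begin{lem}\label{shadow}
For all $n$ and all $\xi\in H$,
\begin{equation}\label{key}
\|z_n-J\xi\|^2\leq\|x_n-\xi\|^2+K\|B\xi\|^2.
\end{equation}
Given $n$ and $\xi_0,\xi_1,\ldots\in H$, put
\[
\zeta_i=\alpha_{n+i}f(\xi_i)+\beta_{n+i}J\xi_i-\xi_{i+1},\qquad
\pi_k=\prod_{i<k}\big(1-(1-\rho)\alpha_{n+i}\big).
\]
Then, for every $k\geq0$,
\begin{equation}\label{sh}
\|x_{n+k}-\xi_k\|\leq\pi_k\|x_n-\xi_0\|+\sum_{i<k}\big(\|\zeta_i\|+\|e_{n+i}\|\big)+\Big(K\sum_{i<k}\|B\xi_i\|^2\Big)^{1/2}.
\end{equation}
\end{lem}
\begin{proof}
From \eqref{algo} we have $x_n-z_n\in My_n$ and $\|z_n-y_n\|\leq\sigma\|x_n-y_n\|$. So for $w\in Mp$, monotonicity gives
\begin{align}
\|z_n-p\|^2-\|x_n-p\|^2&=\|z_n-y_n\|^2-\|x_n-y_n\|^2-2\langle x_n-z_n,y_n-p\rangle\nonumber\\
&\leq-(1-\sigma^2)\|x_n-y_n\|^2-2\langle w,y_n-p\rangle.\label{fej}
\end{align}
Take $p=J\xi$ and $w=B\xi$. Then
\[
\|z_n-p\|^2-\|x_n-p-w\|^2\leq-(1-\sigma^2)\|x_n-y_n\|^2+2\langle w,x_n-y_n\rangle-\|w\|^2\leq K\|w\|^2,
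\]
which is \eqref{key}.

Let $d_k$ be the left side of \eqref{sh}. Write the right side as $a_k+s_k$, where $s_k$ is the square root. If $d_k\leq a_k+s_k$, then \eqref{key} and the triangle inequality in $\mathbb R^2$ give $\|z_{n+k}-J\xi_k\|\leq a_k+s_{k+1}$. Therefore
\[
d_{k+1}\leq(\rho\alpha_{n+k}+\beta_{n+k})(a_k+s_{k+1})+\|\zeta_k\|+\|e_{n+k}\|\leq a_{k+1}+s_{k+1},
\]
and \eqref{sh} follows by induction.
\end{proof}

\section{Main results}
We begin with the general selection principle.

\begin{thm}\label{main}
Let $VI(C,A)=\emptyset$ and assume {\rm(a)--(c)}. Suppose that $Q$ and $F$ exist and that $\theta+\gamma>0$. Put
\[
a=\theta+\gamma(1-\theta),\qquad\omega=\theta/a,\qquad t_n=\tau_n/a.
\]
Then $x_n/R(t_n)$ converges strongly to the unique $q\in H$ such that
\begin{equation}\label{fix}
q=Q(\omega Fq).
\end{equation}
Moreover $(1+\omega\rho)^{-1}\leq\|q\|\leq(1-\omega\rho)^{-1}$. In particular, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to q/\|q\|$. If $\theta=0$, then $F$ need not exist, and $\omega F$ is read as $0$.
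\end{thm}

For example, if $n\alpha_n\to c\in(0,\infty)$, then $t_n\sim n/(c+\gamma)$ and $\omega=c/(c+\gamma)$. So the contraction has more weight when the escape is slower.

\begin{proof}
Since $\omega\leq1$, the mapping $Q\circ(\omega F)$ is a contraction and has a unique fixed point $q$. The bounds on $\|q\|$ follow from $\|q-Q0\|\leq\omega\rho\|q\|$. Put
\[
g=\omega Fq,\qquad w=g-q,\qquad b=(1-\omega)q,\qquad\kappa=(1-\theta)/a.
\]
Then $\alpha_nt_n\to\omega$, $t_{n+1}-t_n\to\kappa$ and $\gamma\kappa=1-\omega$. For $s>0$ let
\[
p(s)=J_s(R(s)g),\qquad\eta(s)=p(s)+\frac{R(s)g-p(s)}{s}.
\]
The last fraction belongs to $Mp(s)$, and $Qg=q$. So by \eqref{lift},
\begin{equation}\label{eta}
\frac{\eta(s)}{R(s)}\to q,\qquad\frac{sB\eta(s)}{R(s)}\to w\qquad(s\to\infty).
\end{equation}

Fix $\delta\in(0,1)$. For a large $n$ write $t=t_n$, $R=R(t_n)$ and $m=\lfloor\delta t\rfloor$. Below, $O(\delta^j)$ denotes a quantity of norm at most $K_1\delta^j$ for all $n\geq n(\delta)$ and $0\leq k\leq m$, where $K_1$ does not depend on $\delta$, $n$ or $k$. A quantity that tends to $0$ as $n\to\infty$, uniformly in $k$, is thus $O(\delta^2)$. We have $t_{n+k}/t=1+\kappa k/t+o(1)$ as $n\to\infty$. Hence (a) and Lemma \ref{index} give
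\begin{equation}\label{block}
\begin{gathered}
t\alpha_{n+k}=\omega+O(\delta),\qquad t(1-\beta_{n+k})=\omega+O(\delta),\\
R(t_{n+k})/R=1+(1-\omega)k/t+O(\delta^2).
\end{gathered}
\end{equation}

\textbf{Step 1.} We construct a comparison sequence that follows $R(t_{n+k})q$. Define
\[
\xi_0=\eta(t),\qquad\xi_{k+1}=J\xi_k+\frac Rt(w+b),
\]
and consider its rescaled steps
\[
b_k=\frac tR(\xi_{k+1}-\xi_k)=w+b-\frac tRB\xi_k.
\]
Since $J$ is nonexpansive, $\|b_k\|\leq\|b_0\|$, and $b_0=b+O(\delta^2)$ by \eqref{eta}. Consequently
\begin{equation}\label{rough}
\xi_k/R=q+O(\delta),\qquad J\xi_k/R=q+O(\delta),\qquad tB\xi_k/R=O(1).
\end{equation}

We claim that $b_k=b+O(\delta^{1/4})$. This is clear if $b=0$. Otherwise $\gamma\kappa=1-\omega>0$, so $\gamma>0$. Let $s=1+\sqrt\delta$. By \eqref{eta} and Lemma \ref{index},
\[
\eta(st)/R=s^\gamma q+O(\delta^2),\qquad tB\eta(st)/R=s^{\gamma-1}w+O(\delta^2).
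\]
The monotonicity of $B$ and \eqref{rough} now yield
\begin{align*}
0&\leq\frac t{R^2}\langle B\xi_k-B\eta(st),\xi_k-\eta(st)\rangle\\
&=\big\langle b-b_k+(1-s^{\gamma-1})w,(1-s^\gamma)q\big\rangle+O(\delta)\\
&=-(s^\gamma-1)\langle b-b_k,q\rangle+O(\delta).
\end{align*}
Since $s^\gamma-1\geq\gamma\sqrt\delta/2$ and $b$ is a positive multiple of $q$, we get $\langle b-b_k,b\rangle\leq O(\delta^{1/2})$. Hence
\[
\|b_k-b\|^2=\|b_k\|^2-\|b\|^2+2\langle b-b_k,b\rangle\leq O(\delta^{1/2}),
\]
which proves the claim. Summing the steps and using \eqref{block}, we obtain
\begin{equation}\label{fine}
\frac{\xi_k}R=q+\frac ktb+O(\delta^{5/4})=\frac{R(t_{n+k})}R\,q+O(\delta^{5/4}).
\end{equation}

\textbf{Step 2.} We apply Lemma \ref{shadow} to $\{\xi_k\}$. By \eqref{block} and \eqref{rough},
\[
t\alpha_{n+k}f(\xi_k)/R=g+O(\delta).
\]
If $\omega=0$, this uses only $f(\xi_k)/R=O(1)$. Since $w+b=g-\omega q$, it follows that
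\[
\zeta_k=\alpha_{n+k}f(\xi_k)-(1-\beta_{n+k})J\xi_k-\frac Rt(g-\omega q)=\frac Rt\,O(\delta).
\]
Thus $\sum_{i<m}\|\zeta_i\|=R\,O(\delta^2)$. By (b) and \eqref{block}, $\sum_{i<m}\|e_{n+i}\|$ is bounded, whereas $R\to\infty$. By \eqref{rough}, the square root in \eqref{sh} is at most a constant times $R/\sqrt t$. So these two terms are also $R\,O(\delta^2)$. Put $\Delta_n=\|x_n/R(t_n)-q\|$. Then \eqref{sh} and \eqref{fine} give
\begin{equation}\label{rec}
\frac{R(t_{n+k})}R\,\Delta_{n+k}\leq\pi_k\Delta_n+O(\delta^{5/4}).
\end{equation}

\textbf{Step 3.} By \eqref{block},
\[
\pi_m\leq1-(1-\rho)\omega\delta+O(\delta^2),\qquad R(t_{n+m})/R=1+(1-\omega)\delta+O(\delta^2).
\]
Also $(1-\rho)\omega+1-\omega\geq1-\rho$. So for small $\delta$ and $n\geq n(\delta)$, \eqref{rec} implies
\[
\Delta_{n+m}\leq\Big(1-\frac{(1-\rho)\delta}2\Big)\Delta_n+O(\delta^{5/4}),\qquad
\Delta_{n+k}\leq2\Delta_n+O(\delta^{5/4}).
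\]
Iterate the first inequality along $n_{j+1}=n_j+\lfloor\delta t_{n_j}\rfloor$, and use the second between these indices. We get $\limsup\Delta_n\leq K_2\delta^{1/4}$ with $K_2$ independent of $\delta$. Letting $\delta\to0$ completes the proof.
\end{proof}

For strongly inconsistent problems, $Q$ always exists and the residuals can be identified too. Define
\[
S_1=0,\qquad S_{n+1}=(1-\alpha_n)S_n+(x_n-z_n),\qquad\bar w_n=S_n/\tau_n\quad(n\geq2).
\]
Thus $\bar w_n$ is a convex combination of the residuals $x_k-z_k\in My_k$, $k<n$.

\begin{thm}\label{strong}
Let $v\neq0$ and assume {\rm(a)--(c)}. Suppose that $F$ exists or that $\theta=0$, and put $r=\theta\rho$. Then
\begin{enumerate}
\item[(i)] $x_n/\tau_n\to u$ and $\bar w_n\to w$ strongly, where $(u,w)$ is the unique solution of \eqref{selinf}.
\item[(ii)] As $f$ varies over the $\rho$-contractions allowed above, the pairs $(u,w)$ that occur are exactly the pairs $(g-P_Dg,P_Dg)$ with
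\begin{equation}\label{ell}
\|g\|\leq r\dist(g,D).
\end{equation}
Each of them occurs for a linear $f$ of rank at most one.
\item[(iii)] The vector $u$ certifies inconsistency: $\langle u,d\rangle\leq\langle u,w\rangle<0$ for all $d\in D$. Moreover
\[
\frac{\|v\|}{1+r}\leq\|u\|\leq\frac{\|v\|}{1-r},\qquad
\angle(u,-v)\leq\arcsin r,\qquad
\|v\|\leq\|w\|\leq\frac{\|v\|}{\sqrt{1-r^2}},
\]
and each of these bounds is attained in $\mathbb R^2$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By Lemma \ref{exist}(i), Theorem \ref{main} applies with $\gamma=a=1$ and $\omega=\theta$. It gives $x_n/\tau_n\to u=\|v\|q$, and \eqref{fix} becomes the first equation of \eqref{selinf}. Since $\beta_nz_n=x_{n+1}-\alpha_nf(x_n)-e_n$, we also have $z_n/\tau_n\to u$. The sequence $Y_n=x_n+S_n$ satisfies
\[
Y_{n+1}=(1-\alpha_n)Y_n+\big[\alpha_nf(x_n)+\alpha_nx_n-(1-\beta_n)z_n+e_n\big],
\]
and the bracket tends to $\theta Fu$. By Lemma \ref{avg}, $\bar w_n\to\theta Fu-u=P_D(\theta Fu)$.

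(ii) The vector $g=\theta Fu$ satisfies $\|g\|\leq r\|u\|=r\dist(g,D)$. Conversely, let $g$ satisfy \eqref{ell} and put $u=g-P_Dg$. If $g=0$, take $f=0$. Otherwise $\theta>0$ and $u\neq0$, and
\[
f(x)=\frac{\langle x,u\rangle}{\theta\|u\|^2}\,g
\]
is a $\rho$-contraction with $\theta Fu=g$. Uniqueness in (i) finishes the argument.

(iii) The bounds on $\|u\|$ come from Theorem \ref{main}, and $\|w\|\geq\|v\|$ because $w\in D$. From $w=P_D(u+w)$ we get $\langle u,d-w\rangle\leq0$ for all $d\in D$. Squaring $\|u+w\|\leq r\|u\|$ gives
\[
-2\langle u,w\rangle\geq(1-r^2)\|u\|^2+\|w\|^2\geq2\sqrt{1-r^2}\,\|u\|\|w\|.
\]
Hence
\[
\|u\|\|v\|\geq-\langle u,v\rangle\geq-\langle u,w\rangle\geq\sqrt{1-r^2}\,\|u\|\|w\|\geq\sqrt{1-r^2}\,\|u\|\|v\|>0.
\]
This chain contains the remaining inequalities. Example \ref{ex2} shows that they are attained.
\end{proof}

When $\theta=1$, for instance when $\alpha_n=n^{-s}$ with $0<s<1$, no assumption on $f$ at infinity is needed. A \emph{continuum} is a nonempty compact connected set, and cluster points are taken in norm.

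\begin{thm}\label{slow}
Let $VI(C,A)=\emptyset$ and assume {\rm(a)--(c)} with $\theta=1$. Let $f$ be any $\rho$-contraction, and let $\psi(t)$ be the fixed point of $J_t\circ f$. Then
\begin{enumerate}
\item[(i)] $\|x_n-\psi(\tau_n)\|=o(R(\tau_n))$, and
\[
\frac1{1+\rho}\leq\liminf_{n\to\infty}\frac{\|x_n\|}{R(\tau_n)}\leq\limsup_{n\to\infty}\frac{\|x_n\|}{R(\tau_n)}\leq\frac1{1-\rho}.
\]
\end{enumerate}
Suppose also that $Q$ exists, and put $E=\{g\in H:\|g\|\leq\rho\|Qg\|\}$. Then
\begin{enumerate}
\item[(ii)] if $\dim H<\infty$, the cluster set of $\{x_n/R(\tau_n)\}$ is $Q(\Gamma)$ for some continuum $\Gamma\subset E$;
\item[(iii)] in any dimension, for every continuum $\Gamma\subset E$ there is a $\rho$-contraction $f$ for which this cluster set is $Q(\Gamma)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We have $\|\psi(t)-J_t0\|\leq\rho\|\psi(t)\|+\|f(0)\|$. So the two-sided bound holds with $\psi(\tau_n)$ in place of $x_n$, and it suffices to prove the first assertion. By Lemma \ref{res}(i),
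\begin{equation}\label{psi}
(1-\rho)\|\psi(s)-\psi(t)\|\leq|1-s/t|\,\|f(\psi(t))-\psi(t)\|.
\end{equation}
Write $t=\tau_n$, $R=R(t)$ and $m=\lfloor t\rfloor$. Since $\tau_{j+1}-\tau_j\to0$, the quantities
\[
\tau_{n+k}/t,\qquad t\alpha_{n+k},\qquad t(1-\beta_{n+k}),\qquad R(\tau_{n+k})/R
\]
tend to $1$ uniformly in $0\leq k\leq m$; for the last one use Lemma \ref{res}(ii). By \eqref{psi}, $\psi(\tau_{n+k})-\psi(t)=o(R)$ uniformly in $k$.

Put $d=(f(\psi(t))-\psi(t))/t\in M\psi(t)$, so that $\|d\|=O(R/t)$. Apply Lemma \ref{shadow} to the constant sequence $\xi_k=\xi=\psi(t)+d$. By \eqref{lift} we have $B\xi=d$, and hence
\[
\zeta_k=\alpha_{n+k}f(\xi)-(1-\beta_{n+k})J\xi-d=o(R/t).
\]
The last two terms of \eqref{sh} are therefore $o(R)$, while $\pi_m\to e^{\rho-1}$. For $\Delta_n=\|x_n-\psi(\tau_n)\|/R(\tau_n)$ we obtain
\[
\Delta_{n+m}\leq(e^{\rho-1}+o(1))\Delta_n+o(1),\qquad\max_{k\leq m}\Delta_{n+k}\leq2\Delta_n+o(1).
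\]
Iterating over consecutive blocks gives $\Delta_n\to0$.

(ii) The nonexpansive maps $Q_tx=J_t(R(t)x)/R(t)$ converge to $Q$ uniformly on compact sets. The sequence $g_n=f(\psi(\tau_n))/R(\tau_n)$ is bounded, and $g_{n+1}-g_n\to0$ by the estimates in (i). By Ostrowski's theorem, the cluster set $\Gamma$ of such a sequence is a continuum (see \cite[Corollary 2.7]{bdam}). Moreover
\[
\psi(\tau_n)/R(\tau_n)=Q_{\tau_n}g_n=Qg_n+o(1).
\]
Hence $\|g_n\|\leq\rho\|Qg_n\|+o(1)$ and $\Gamma\subset E$. Now (i) gives the claim.

(iii) If $\rho=0$, then $\Gamma=\{0\}$ and we take $f=0$. Let $\rho>0$. The function $\mu(g)=\rho\|Qg\|-\|g\|$ is $2$-Lipschitz. The open set $U=\{\mu>0\}$ contains $0$, because $\|Q0\|=1$. It also contains $cE$ for $0\leq c<1$, because
\[
\mu(cg)\geq\rho\|Qg\|-\rho(1-c)\|g\|-c\|g\|\geq(1-\rho)(1-c)\|g\|\qquad(g\in E).
\]

Fix $g_0\in\Gamma$ and put $\Gamma_j=(1-1/j)\Gamma\subset U$. For small $\epsilon_j\leq1/j$, the open $\epsilon_j$-neighbourhood of $\Gamma_j$ is connected and lies in $U$. Choose in it a polygonal loop based at $(1-1/j)g_0$ which visits a finite $1/j$-net of $\Gamma_j$. Join consecutive base points by segments; these lie in $U$. Traversing the loops and segments slowly enough, we obtain a Lipschitz path $h:[0,\infty)\to U$ with relatively compact range, with cluster set $\Gamma$ at infinity, and with
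\[
\|h'(s)\|\leq\tfrac12\mu(h(s))\quad\text{a.e.}
\]
Then $|(\mu\circ h)'|\leq\mu\circ h$ a.e. So for $s'\leq s$ we have $\mu(h(s'))\leq e^{s-s'}\mu(h(s))$, and integration gives
\[
\|h(s)-h(s')\|\leq\tfrac12(e^{s-s'}-1)\mu(h(s)).
\]
Write $e^sh(s)-e^{s'}h(s')=(e^s-e^{s'})h(s)+e^{s'}(h(s)-h(s'))$, and likewise for $Qh$. As $Q$ is nonexpansive,
\begin{multline*}
\rho\|e^sQh(s)-e^{s'}Qh(s')\|-\|e^sh(s)-e^{s'}h(s')\|\\
\geq(e^s-e^{s'})\mu(h(s))-2e^{s'}\|h(s)-h(s')\|\geq0.
\end{multline*}
Therefore the formula $f(e^sQh(s))=e^sh(s)$ defines a $\rho$-Lipschitz map on a subset of $H$. By the Kirszbraun--Valentine theorem \cite{va}, it extends to $H$ with the same constant.

For large $t$, put $s=\log R(t)$ and $x=R(t)Qh(s)$. Then
\[
J_tf(x)=R(t)Q_th(s)=x+o(R(t)).
\]
Since $J_t\circ f$ is a $\rho$-contraction, $\psi(t)=x+o(R(t))$. By (i), $x_n/R(\tau_n)-Qh(s_n)\to0$, where $s_n=\log R(\tau_n)$. Finally, $s_n\to\infty$ and $s_{n+1}-s_n\to0$, so $\{h(s_n)\}$ has cluster set $\Gamma$. By compactness, $\{Qh(s_n)\}$ has cluster set $Q(\Gamma)$.
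\end{proof}

Condition (c) plays no role on solvable problems. Here it cannot be dropped.

\begin{prop}\label{nec}
Let $\{\alpha_n\}$ be nonincreasing, $\beta_n=1-\alpha_n$ and $e_n=0$. Take $H=C=\mathbb R^2$, $\lambda A\equiv(-1,0)$, $f(x',x'')=(1,\rho x')$ with $0<\rho<1$, and $x_1=0$. Then $x_n/\|x_n\|$ converges if and only if {\rm(c)} holds.
\end{prop}
\begin{proof}
Sufficiency follows from Theorem \ref{strong}. For necessity, put $\theta_n=\alpha_n\tau_n$ and $h_n=1/\tau_{n+1}$. Since $\theta_{n+1}\leq(1-\alpha_n)\theta_n+\alpha_n$, we have $\theta_n\leq1$ for all $n$. Hence
\begin{equation}\label{taub}
\theta_{n+1}-\theta_n\leq\alpha_{n+1}(\tau_{n+1}-\tau_n)\leq\alpha_{n+1}\leq h_n.
\end{equation}
For $n\geq2$ the algorithm gives $x_n=\tau_n(1,\rho s_n)$, where $s_2=0$ and $s_{n+1}-s_n=h_n(\theta_n-s_n)$. In particular $s_n\in[0,1]$.

If the direction converges, then $s_n$ has a limit $\theta$. Fix $\epsilon>0$ and consider intervals $\mathcal I$ of indices with $\epsilon\leq\sum_{k\in\mathcal I}h_k\leq2\epsilon$. Summing the recursion shows that the mean of $\theta_k$ over $\mathcal I$, with weights $h_k$, tends to $\theta$ as $\min\mathcal I\to\infty$. By \eqref{taub}, this mean is at most $\theta_n+2\epsilon$ if $\mathcal I$ starts at $n$, and at least $\theta_n-2\epsilon$ if $\mathcal I$ ends at $n$. Both kinds of interval exist for large $n$, because $h_n\to0$ and $\sum h_n=\infty$. Thus $\limsup|\theta_n-\theta|\leq2\epsilon$ for every $\epsilon>0$.
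\end{proof}

When $v=0$, some assumption on $M$ at infinity is also unavoidable. Indeed, for $f=0$, Theorem \ref{slow}(i) says that $x_n$ follows the regularization path $J_t0$. The direction of that path can fail to converge, even for the gradient of a smooth convex function \cite{ji}.

\begin{rem}
Theorems \ref{main}--\ref{slow} use the definition of $z_n$ only through \eqref{key}, which followed from the bound \eqref{fej}. That bound is also the basic estimate for the extragradient step \cite{ko} and the subgradient extragradient step \cite{cgr} with the same $\lambda$. So the theorems hold for the viscosity versions of these methods.

They hold as well for $z_n=Tx_n$, and in particular for \eqref{mou}, whenever $T:H\to H$ is nonexpansive and has no fixed point. Take $M=I-T$, define $J_t$ as before, and put $J=T$ and $B=M$. Then \eqref{key} holds with $K=0$. Wherever the proofs use the point $p+w$ of \eqref{lift}, use $p$ itself.
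\end{rem}

\begin{rem}
Inequality \eqref{key} also gives a short positive answer to the open problem of \cite{gosa}: boundedness of $\{x_n\}$ alone implies $VI(C,A)\neq\emptyset$. Condition (c) is not needed for this. Suppose that $\{x_n\}$ is bounded and $VI(C,A)=\emptyset$. Then $\{z_n\}$ is bounded and $x_{n+1}-z_n\to0$. Take $p=J_t0$ and $\xi=p-p/t$. Since $R(t)\to\infty$, we can fix $t$ so large that, for all $n$,
\[
\|z_n-p\|^2-\|x_n-p\|^2\leq\frac2t\langle x_n-p,p\rangle+\frac{(1+K)R(t)^2}{t^2}\leq-\frac{R(t)^2}t.
\]
Then $\|x_n-p\|^2\to-\infty$, which is impossible.
\end{rem}

Two cases are not covered by our results.

\begin{op}
Which sets are cluster sets of $\{x_n/R(\tau_n)\}$ when $0<\theta<1$ and $f$ has no recession map? What replaces \eqref{fix} when $\theta=\gamma=0$?
\end{op}

\section{Examples}
In the following examples $\lambda=\frac12$, $\beta_n=1-\alpha_n$ and $e_n=0$. All limits are computed in closed form.

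\begin{ex}
Put $H=\mathbb R$, $C=[0,\infty)$, $A\equiv-1$ and $\alpha_n=1/n$, as in \cite[Example 4.4]{gosa}. Then $D=(-\infty,-\frac12]$, $\tau_n=n/2$ for $n\geq2$, and $\theta=\frac12$. For $f(x)=1+kx$ with $|k|<1$, equation \eqref{selinf} becomes $u=\frac12ku+\frac12$. Hence
\[
\frac{x_n}n\to\frac1{4-2k}.
\]
The case $k=0$ shows that the lower bound $n/4$ found in \cite{gosa} is asymptotically exact.
\end{ex}

\begin{ex}\label{ex2}
Put $H=\mathbb R^2$, $C=[0,\infty)\times\{0\}$ and $A\equiv(-1,0)$. Then $D=(-\infty,-\frac12]\times\mathbb R$ and $v=(-\frac12,0)$. The set \eqref{ell} is an ordinary solid ellipse with focus $0$ and eccentricity $r=\theta\rho$. Let $f$ be $\rho$ times the rotation through an angle $\varphi$. The solution of \eqref{selinf} is
\[
u=\frac12\Big(\frac1{1-r\cos\varphi},\,0\Big),\qquad
w=\frac12\Big(-1,\,\frac{r\sin\varphi}{1-r\cos\varphi}\Big).
\]
The angles $0$ and $\pi$ attain the bounds on $\|u\|$ and give $w=v$. The choice $\cos\varphi=r$ gives $\|w\|=\|v\|/\sqrt{1-r^2}$. For instance, if $\alpha_n=1/\sqrt n$, $\rho=\cos\varphi=\frac45$ and $\sin\varphi=\frac35$, then
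\[
\frac{x_n}{\sqrt n}\to\Big(\frac{25}{18},0\Big),\qquad\bar w_n\to\Big(-\frac12,\frac23\Big).
\]
So the algorithm finds a correction of norm $\frac56$, although one of norm $\frac12$ exists.

If instead $C=\mathbb R^2$, then $D=\{v\}$ and, in complex notation, $u=\frac12(1-re^{i\varphi})^{-1}$. For $\cos\varphi=r$, the angle between $u$ and $-v$ is $\arcsin r$.
\end{ex}

The last example shows that the contraction also selects the direction on a weakly inconsistent problem.

\begin{ex}
Put $H=\mathbb R^2$, $C=[1,\infty)^2$ and $(Ax)^{(i)}=-1/\max\{x^{(i)},1\}$ for $i=1,2$. Then $VI(C,A)=\emptyset$ and $v=0$. Solving a quadratic equation in each coordinate gives $R(t)=\sqrt t$ for $t\geq2$, and
\[
(Qx)^{(i)}=\tfrac12\Big(x^{(i)}+\sqrt{(x^{(i)})^2+2}\Big),\qquad\gamma=\tfrac12.
\]
Let $\alpha_n=c/(n+c)$ with $c>0$, and let $f(x)=(\rho_1x^{(1)},\rho_2x^{(2)})$ with $|\rho_i|<1$. Then $\omega=2c/(2c+1)$ and $t_n\sim2n/(2c+1)$, and \eqref{fix} gives $q^{(i)}=(2-2\omega\rho_i)^{-1/2}$. By Theorem \ref{main},
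\[
\frac{x_n^{(i)}}{\sqrt n}\to\frac1{\sqrt{1+2c(1-\rho_i)}},\qquad i=1,2.
\]
The order of growth $\sqrt n$ is the same for all these contractions, but the direction depends on $f$.
\end{ex}

\end{document}
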